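# A short proof of the r-order of q-linearly convergent quasi-Newton methods with heredity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a full-step quasi-Newton iteration for $n$ equations in $n$ unknowns that converges q-linearly to a root where the Jacobian is non-singular and Lipschitz-continuous. Griewank, Schlenkrich and Walther showed that if the approximate Jacobians satisfy a non-linear heredity condition, then the r-order is at least the positive root $\rho_n$ of $\rho^n(\rho-1)=1$, whether or not the steps are linearly independent. We give a short proof of their theorem, including its assertion of q-superlinear convergence. The argument follows the largest determinant that can be formed from rescaled past steps. Cramer's rule and Hadamard's inequality then show that a rescaled running product of the errors obeys the classical recurrence of the secant method.

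**Keywords:** nonlinear equations, r-order, quasi-Newton methods, heredity, maximal volume

## 1 Convergence of quasi-Newton methods with heredity

Let $x_*$ be a solution of the system
$$F(x)=0,\qquad F:\mathbb R^n\to\mathbb R^n .$$
We assume throughout that $F$ is continuously differentiable on a ball $U$ centered at $x_*$, and that
$$J=F'(x_*)\ \text{ is non-singular},\qquad \|F'(x)-J\|\le L\|x-x_*\|\quad\text{for } x\in U. \tag{1}$$
Norms are Euclidean. We study the following iteration.

**Algorithm 1 (Full-step quasi-Newton iteration)** *From a starting point $x_0$ and non-singular matrices $A_i\in\mathbb R^{n\times n}$, compute*
$$s_i=-A_i^{-1}F(x_i),\qquad x_{i+1}=x_i+s_i,\qquad i=0,1,2,\dots$$

Write $\varepsilon_i=\|x_i-x_*\|$. Convergence is *q-linear* if $\varepsilon_{i+1}\le r\varepsilon_i$ for some $r<1$ and all large $i$. It is *q-superlinear* if this holds for every $r\in(0,1)$. The *r-order* is $\liminf_i|\log\varepsilon_i|^{1/i}$, taken to be infinite if the iteration reaches $x_*$.

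Broyden's method is locally $2n$-step q-quadratically convergent [Gay79], which guarantees the r-order $2^{1/(2n)}$. The larger order $\rho_n>1$, defined by
$$\rho_n^{\,n}(\rho_n-1)=1,$$
comes from the recurrence $\varepsilon_{i+1}\le \mathrm{const}\cdot\varepsilon_i\varepsilon_{i-n}$. The classical derivations of this order, for multipoint secant methods [OR00] and for BFGS [Sch74], require uniformly linearly independent steps. Recently Kumada, Marumo and Takeda [KMT26] obtained a recurrence of this kind for strongly convex minimization, with a BFGS method that updates along specially computed directions instead of the steps.

Griewank, Schlenkrich and Walther [GSW06, Theorem 5] reached the order $\rho_n$ with no independence assumption. Besides (1) and q-linear convergence, they need only the following property.

**Definition 2 (Non-linear heredity)** *The matrices $A_i$ have non-linear heredity if there is a constant $C$ such that*
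$$\|(A_i-J)s_j\|\le C\,\|s_j\|\sum_{k=j}^{i}\varepsilon_k\qquad\text{for all } j<i. \tag{2}$$

Their motivating examples are the adjoint tangent rank-1 updates of [SGW06]. For these, (2) and local q-linear convergence are recorded in [GSW06, Lemma 3]. We treat both properties as hypotheses, as their theorem does, and use no result from either paper.

The proof in [GSW06] is the closest earlier work. (A journal version appeared as [GSW08]; our comparisons refer to the preprint.) It represents each new direction through all earlier ones by solving a weighted least-squares problem, and then estimates the determinant of the associated Gram matrix from both sides. We keep its plan of weighting the directions by the inverse errors and bounding a determinant from above and below. However, we represent the new step in a single basis of past steps, chosen to have maximal volume. That such a basis gives small coefficients is the familiar observation behind Auerbach's lemma and the barycentric spanners of [AK08].

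All the analysis that we need is contained in three estimates for
$$v_i=\frac{s_i}{\varepsilon_i^2}\qquad\text{and}\qquad B_i=J^{-1}(A_i-J).$$

**Lemma 3** *Assume (1) and (2). Suppose that $x_i\in U$ and $0<\varepsilon_{i+1}\le r\varepsilon_i$ for all $i$, where $r<1$. Then there is a constant $K\ge1$ such that, for all $i$ and all $j<i$,*
$$\text{(a)}\ \ \|v_i\|\le \frac{2}{\varepsilon_i},\qquad\quad \text{(b)}\ \ \|B_iv_j\|\le K,\qquad\quad \text{(c)}\ \ \frac{\varepsilon_{i+1}}{\varepsilon_i^2}\le K+\|B_iv_i\|.$$

**Proof:** Take $K=\max\{1,\ L\|J^{-1}\|,\ 2C\|J^{-1}\|/(1-r)\}$. The bound $\|s_i\|\le\varepsilon_i+\varepsilon_{i+1}\le2\varepsilon_i$ is (a). Inserting $\|s_j\|\le 2\varepsilon_j$ and $\sum_{k\ge j}\varepsilon_k\le\varepsilon_j/(1-r)$ into (2) gives (b). Finally, $A_is_i=-F(x_i)$ implies
$$x_{i+1}-x_*=J^{-1}\big[J(x_i-x_*)-F(x_i)\big]-B_is_i .$$
By (1) and the mean value inequality, the bracket has norm at most $L\varepsilon_i^2$. This gives (c). $\square$

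Thus $B_i$ is bounded on the earlier vectors $v_j$, and the next error is controlled by its value on the new vector $v_i$. That value can be large only if $v_i$ greatly increases the largest volume spanned by the earlier vectors.

## 2 Main Result

We first recall how the secant recurrence produces the order $\rho_n$. The argument is classical, see [OR00].

**Lemma 4** *Let $1\le d\le n$. Suppose the positive numbers $Q_i$ tend to zero and satisfy $Q_{i+1}\le Q_iQ_{i-d}$ for all large $i$. Then $Q_i\le\exp(-\beta\rho_n^{\,i})$ for some $\beta>0$ and all large $i$.*

**Proof:** Choose $N$ so that the recurrence and $Q_i<1$ hold for all $i\ge N$. Choose $\beta>0$ so that the claimed bound holds for $N\le i\le N+d$. Since $\rho_n^{\,d}(\rho_n-1)\le1$, we have $\rho_n^{\,i+1}\le\rho_n^{\,i}+\rho_n^{\,i-d}$, so the bound follows for all $i\ge N$ by induction. $\square$

**Theorem 5 (Griewank, Schlenkrich and Walther)** *Let $F(x_*)=0$ and assume (1). Suppose that the iterates of Algorithm 1 converge q-linearly to $x_*$ and that the matrices $A_i$ satisfy (2). Then the convergence is q-superlinear, and there is an $\alpha>0$ with*
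$$\|x_i-x_*\|\le\exp(-\alpha\rho_n^{\,i})\qquad\text{for all large } i.$$
*In particular, the r-order is at least $\rho_n$.*

**Proof:** If some $x_i$ equals $x_*$, then so do all later iterates, and there is nothing to prove. Otherwise we discard finitely many iterates so that Lemma 3 applies. This affects only the value of $\alpha$.

Let $V$ be the span of all the $v_i$, and let $d=\dim V$. The steps are non-zero, so $1\le d\le n$. Fix $m$ such that $v_0,\dots,v_{m-1}$ span $V$, and note that $m\ge d$. Part 1 below gives two determinant estimates, Part 2 deduces the r-order, and Part 3 proves q-superlinear convergence.

**Part 1** Taking determinants in an orthonormal basis of $V$, define for $i\ge m$
$$D_i=\max_{0\le j_1<\dots<j_d<i}\big|\det(v_{j_1},\dots,v_{j_d})\big| .$$
Then $0<D_i\le D_{i+1}$. Expand $v_i=\sum_{k=1}^d\lambda_kv_{j_k}$ in a basis that attains $D_i$. By Cramer's rule, $|\lambda_k|D_i$ is the absolute value of the determinant obtained by replacing $v_{j_k}$ with $v_i$. Hence $|\lambda_k|\le D_{i+1}/D_i$. With $\gamma=(d+1)K$, estimates (b) and (c) give
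$$\frac{\varepsilon_{i+1}}{\varepsilon_i^2}\le K+dK\,\frac{D_{i+1}}{D_i}\le\gamma\,\frac{D_{i+1}}{D_i}. \tag{3}$$
By Hadamard's inequality, the absolute value of a determinant is at most the product of the lengths of its columns. Since the errors decrease, (a) gives
$$D_i\le\frac{2^d}{\varepsilon_{i-d}\cdots\varepsilon_{i-1}}. \tag{4}$$

**Part 2** Let $P_i=\prod_{j=0}^{i-1}(\gamma\varepsilon_j)$. For $i\ge m$, inequalities (3) and (4) can be rewritten as
$$\frac{\varepsilon_{i+1}}{P_{i+1}D_{i+1}}\le\frac{\varepsilon_i}{P_iD_i}\qquad\text{and}\qquad P_iD_i\le(2\gamma)^dP_{i-d}.$$
The first shows that $\varepsilon_i/(P_iD_i)$ is bounded. By the second, there is therefore a constant $c>0$ with $\gamma\varepsilon_i\le cP_{i-d}$ for all $i\ge m$. For $Q_i=cP_i$ this means
$$\gamma\varepsilon_i\le Q_{i-d},\qquad\text{and so}\qquad Q_{i+1}=\gamma\varepsilon_i\,Q_i\le Q_iQ_{i-d}. \tag{5}$$
Also $Q_i\to0$, because $Q_{i+1}/Q_i=\gamma\varepsilon_i\to0$. Lemma 4 and $\gamma\ge1$ now yield
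$$\varepsilon_i\le Q_{i-d}\le\exp(-\beta\rho_n^{\,i-d})$$
for all large $i$. This is the asserted bound, with $\alpha=\beta\rho_n^{-d}$.

**Part 3** Applying (b) to a fixed basis of $V$ chosen among $v_0,\dots,v_{m-1}$, we find a constant $M$ with $\|B_iv\|\le M\|v\|$ for all $v\in V$ and $i\ge m$. The vectors $w_i=\varepsilon_iv_i\in V$ are bounded by (a). For $m\le j<i$, estimates (c) and (b) give
$$\frac{\varepsilon_{i+1}}{\varepsilon_i}\le K\varepsilon_i+\|B_iw_j\|+\|B_i(w_i-w_j)\|\le K(\varepsilon_i+\varepsilon_j)+M\|w_i-w_j\|. \tag{6}$$
Suppose that $\varepsilon_{i+1}/\varepsilon_i\ge\eta>0$ for infinitely many $i$. Among these indices, choose a subsequence along which $w_i$ converges, and let $j<i$ be consecutive members of it. Then the right side of (6) tends to zero, which is a contradiction. Hence $\varepsilon_{i+1}/\varepsilon_i\to0$. $\square$

The choice of norm does not matter. In any other norm, (4) acquires a constant factor and the rest of the proof is unchanged.

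The order $\rho_n$ cannot be raised under the hypotheses of Theorem 5, as the following example shows. Let $F(x)=x$, and let $e_j$ be the coordinate vectors, indexed modulo $n$. For $j\ge-2n$ put
$$\varepsilon_j=4^{-\rho_n^{\,j+2n}}\le\tfrac14,\qquad x_j=\varepsilon_je_j,\qquad s_j=x_{j+1}-x_j .$$
For $j\ge -n$ we have $\varepsilon_{j+1}=\varepsilon_j\varepsilon_{j-n}$, so $s_j/\varepsilon_j=-e_j+\varepsilon_{j-n}e_{j+1}$. Any $n$ consecutive vectors $s_j/\varepsilon_j$ therefore form a matrix within distance $1/4$ of an orthogonal one, and its inverse has norm at most $2$. For $i\ge0$ define $E_i$ by
$$E_is_i=-x_{i+1},\qquad E_is_j=0\quad\text{for } i-n<j<i .$$
Then $\|E_i\|\le2\varepsilon_{i-n}\le1/2$. So $A_i=I+E_i$ is non-singular, satisfies $A_is_i=-F(x_i)$, and fulfils (2) with $C=2$. The iterates converge q-linearly and have r-order exactly $\rho_n$. The example concerns the hypotheses of the theorem; we do not claim that these matrices arise from a particular update formula.

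## 3 Conclusions

At a root with non-singular, Lipschitz-continuous Jacobian, q-linear convergence and non-linear heredity imply q-superlinear convergence with r-order at least $\rho_n$. The reason is visible in (5): the recurrence that classical proofs establish for the errors, using independent steps, holds without that assumption for a rescaled running product of the errors.

Compared with [GSW06], Cramer's rule replaces the constrained quadratic program and the determinant update formula. Hadamard's inequality replaces the auxiliary determinant inequality and the trace estimate. Since only $d$ past steps enter each expansion, the constant in (3) does not grow with $i$, and no factorials have to be absorbed. A single induction replaces the limit over a family of difference equations. Working in the span of the steps also removes the need for artificial initial steps or for any assumed bound on the matrices $A_i$.
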